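# MINIMAX MEAN DIMENSION REDUCTION FOR NONPARAMETRIC TENSOR RESPONSE REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lee, Zhang and Li (2025) estimated the mean dimension reduction subspaces of a tensor response through the tensor martingale difference divergence. They proved consistency, without a rate, when every mode has length $o(n^{1/2})$. We determine the minimax rate for each subspace, allowing arbitrary mode lengths, an arbitrary regression function, and dependent errors with only second moments. The predictor acts as one more mode, whose length is an effective rank. Under a fixed signal strength and a bounded effective rank, all the subspaces are estimable if and only if every mode has length $o(n)$. A single subspace can remain estimable when another mode is far longer than $n$, but this stops once the product of the two largest lengths exceeds the order $n^2$. The rate involves no logarithm and no condition number, and it is attained in polynomial time whenever at most two lengths diverge.

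**Key words and phrases:** Heavy tails, martingale difference divergence, minimax rate, phase transition, sufficient dimension reduction, tensor regression.

## 1. Introduction

Brain images and panels of economic indices are naturally recorded as tensors, and their sides are often comparable to, or longer than, the sample size. When such a tensor is regressed on covariates, a first task is to find, along each mode, the few directions in which its conditional mean moves. It is then important to know how many observations this task requires.

One line of work treats the problem within regression. Li and Zhang (2017) and Sun and Li (2017) used linear models. Lee, Zhang and Li (2025), abbreviated LZL below, removed the model assumption by extending the martingale difference divergence of Shao and Zhang (2014) and Lee and Shao (2018) to tensors. For a response of size $r_1\times\cdots\times r_m$, their Theorem 1 gives the rate $n^{-1/2}$ in fixed dimensions. Their Theorem 2 gives consistency when $r_k^2/n\to0$ for all $k$, with the ranks and the predictor dimension fixed.

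A second line concerns singular subspaces in signal-plus-noise models. For matrices with independent noise, Cai and Zhang (2018) found separate optimal rates for the two sides; see also Cai et al. (2021). Zhang and Xia (2018) established statistical and computational limits for Gaussian tensors with comparable sides, and Luo et al. (2021) gave mode-wise perturbation bounds from a warm start. Han et al. (2024) obtained optimal rates in tensor factor models by iterative projection under correlated Gaussian noise. For heavy tails, Auddy and Yuan (2022) studied rank-one tensors with independent noise entries. Zhang et al. (2025) allowed dependent entries, with local error bounds that are aggregated over the modes and involve a condition number. These results do not determine when one subspace of a tensor is estimable while others are not, nor the effect of an unknown regression function.

This article answers both questions for bounded ranks. Let $\tau$ be the sample size multiplied by a signal-to-noise ratio, and let $r_0$ be an effective rank of the predictor. Let $r_{(1)}\ge r_{(2)}$ be the two largest of $r_0,r_1,\ldots,r_m$. We prove that the minimax error for the $k$th subspace has order

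$$
\min\Big\{1,\ \sqrt{\frac{r_k}{\tau}}+\frac{\sqrt{r_k\max_{j\ne k}r_j}}{\tau}\Big\}\quad\text{if }\tau\ge C\sqrt{r_{(1)}r_{(2)}},
$$

and has order one if $\tau\le c\sqrt{r_{(1)}r_{(2)}}$. The rate has the form found by Cai and Zhang (2018) for matrices, but only the longest other mode enters it, rather than the width of the matricization. To our knowledge, this mode-wise characterization is new even under Gaussian errors. In the setting of LZL, it replaces $r_k^2/n\to0$ by the sharp condition $r_k/n\to0$, supplies the optimal rate, and weakens the moment conditions.

Section 2 introduces the model class and the estimators. Section 3 states the rates, and Section 4 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2. Model and Estimation

### 2.1. Model class

Let $(X_i,\mathcal Y_i)$, $i\le n$, be independent copies of $(X,\mathcal Y)\in\mathbb R^p\times\mathbb R^{r_1\times\cdots\times r_m}$, and let a prime denote a further copy. We assume $\mathbb E(\|X\|^2+\|\mathcal Y\|_F^2)<\infty$, with no uniform bound. Write $\mu=\mathbb E\mathcal Y$ and $g(X)=\mathbb E(\mathcal Y\mid X)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_t(\cdot)$ is the $t$th largest singular value. We write $\circ$ for the outer product and $\mathcal Y_{(k)}$ for the mode-$k$ matricization. LZL defined

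$$
M^{(k)}=-\mathbb E\big\{(\mathcal Y-\mu)_{(k)}(\mathcal Y'-\mu)_{(k)}^{\mathrm T}\|X-X'\|\big\}.
$$

Let $\lambda_j^{(k)}$ and $\gamma_j^{(k)}$ be its decreasing eigenvalues and its eigenvectors. Its column space $\mathcal E_k$ has dimension $d_k$ and projection $P_k$. By Proposition 1 of LZL, $g(X)-\mu\in\mathcal E_1\otimes\cdots\otimes\mathcal E_m$ almost surely. Our target is $P_k$.

There is a map $\phi$ into a separable Hilbert space with $\langle\phi(x),\phi(x')\rangle=\|x\|+\|x'\|-\|x-x'\|$ (Sejdinovic et al., 2013). We call this space mode 0. Put $\Delta_\phi=\phi(X)-\phi(X')$, and define

$$
\mathcal C=\mathbb E\{\phi(X)\circ(\mathcal Y-\mu)\},\qquad
v(x)=\sup_{\|\mathcal T\|_F=1}\mathbb E\{\langle\mathcal T,\mathcal Y-\mu\rangle^2\mid X=x\},\qquad
\Gamma=\mathbb E\{v(X)\,\Delta_\phi\otimes\Delta_\phi\}.
$$

Note that $\operatorname{trace}(\Gamma)=2\mathbb E\{v(X)\|X-X'\|\}$.

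**Definition 1.** Fix integers $r_0\ge1$ and $1\le d_k\le d$, and numbers $\omega,\lambda>0$. The class $\mathcal P_k$ consists of all laws, with any $p$, for which

$$
\|\Gamma\|\le\omega,\qquad \operatorname{trace}(\Gamma)\le r_0\omega,\qquad \max_j d_j\le d, \tag{2.1}
$$

and $M^{(k)}$ has rank $d_k$ with $\lambda_{d_k}^{(k)}\ge\lambda$.

One may always take $r_0=1$ and $\omega=\operatorname{trace}(\Gamma)$ when the trace is finite. A larger $r_0$ allows a smaller $\omega$, which matters when $p$ grows. No smoothness of $g$ is required, and the errors may be heteroscedastic and dependent across entries.

**Proposition 1.** *We have $M^{(k)}=\mathcal C_{(k)}\mathcal C_{(k)}^*$. The tensor $\Delta_\phi\circ(\mathcal Y-\mathcal Y')/2$ has mean $\mathcal C$. Under (2.1), its second moment operator is at most $\Gamma\otimes I$, and $\operatorname{trace}(M^{(k)})=\|\mathcal C\|_F^2\le\omega$.*

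### 2.2. Subspace estimation

The estimator of LZL takes eigenvectors of the sample version $\widehat M^{(k)}$ of $M^{(k)}$. It cannot attain the rates we seek.

**Proposition 2.** *Suppose $r_k\ge2$ and $n^{-1}\prod_{1\le j\ne k}r_j\to\infty$. There are laws in $\mathcal P_k$, with Gaussian errors, $p=d=r_0=\lambda=1$ and $\omega=2$, under which the leading eigenvector of $\widehat M^{(k)}$ is orthogonal to $\mathcal E_k$ with probability tending to one.*

Our basic tool is the following *halving procedure*. Its input is a sample of $N$ matrices with $q$ rows and a target dimension $h\le q$. Put $h_l=\max(h,\lceil q2^{-l}\rceil)$ and $P^{[0]}=I$. At stage $l\ge1$, average two fresh batches of $N_l=\lfloor N/(4l^2)\rfloor$ matrices to obtain $\bar B_1$ and $\bar B_2$. Let $P^{[l]}$ project onto the leading $h_l$ left singular vectors of

$$
P^{[l-1]}\bar B_1\bar B_2^{\mathrm T}P^{[l-1]},
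$$

chosen within the range of $P^{[l-1]}$. Return $P^{[L]}$, where $L\ge0$ is the first index with $h_L=h$.

Independent factors remove the bias behind Proposition 2, as lagged products do in Han et al. (2024). Discarding only half of the directions at a time protects against large noise singular values. Recursive halving was used for robust mean estimation by Lai, Rao and Vempala (2016).

Put $D=d^m$, $q_0=Dr_0$ and $q_j=r_j$ for $j\ge1$. Let $*\in\{0,\ldots,m\}$ index a largest $r_j$. The estimator has three steps.

**Step 1:** Independently of the data, draw a centered Gaussian field $\psi:\mathbb R^p\to\mathbb R^{q_0}$ with independent coordinates, each with covariance $\langle\phi(x),\phi(x')\rangle/q_0$. Only its values at the $X_i$ are needed. Form

$$
\mathcal W_i=\tfrac12\{\psi(X_{2i-1})-\psi(X_{2i})\}\circ(\mathcal Y_{2i-1}-\mathcal Y_{2i}).
$$

Split these tensors into groups $0,\ldots,m+1$, each of size $N=\lfloor n/(2m+4)\rfloor$.

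**Step 2:** For each $j\in\{0,\ldots,m\}\setminus\{k,*\}$, compute from group $j$ a pilot projection $\widetilde P_j=\widetilde U_j\widetilde U_j^{\mathrm T}$, where $\widetilde U_j$ has at most $D$ orthonormal columns.

**Step 3:** Multiply the tensors of the last group by $\widetilde U_j^{\mathrm T}$ along each such mode $j$. Apply halving, with target $d_k$, to their mode-$k$ matricizations. Call the output $\widehat P_k$.

The field in Step 1 is the one underlying the Brownian covariance of Székely and Rizzo (2009). Step 3 follows the principle of iterative projection, but it leaves the longest mode unreduced, because its subspace may not be estimable.

### 2.3. Pilot estimation

The *spectral pilot* applies halving, with target $\min(D,q_j)$, to the mode-$j$ matricizations. With this pilot, the whole estimator runs in polynomial time.

The *search pilot* takes exponential time but needs less signal. It uses the following estimate of the squared norm of a mean. Given means $\bar Z_1,\ldots,\bar Z_B$ of $B$ equal disjoint blocks of vectors, let $(\widehat S,\widehat t\,)$ minimize

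$$
\mathcal D(S,t)=\max_{S'\subseteq S}\Big|\sum_{a,b\in S',\,a\ne b}(\bar Z_a^{\mathrm T}\bar Z_b-t)\Big| \tag{2.2}
$$

over $t\ge0$ and $S\subseteq\{1,\ldots,B\}$ with $|S|\ge3B/4$. This device combines blocking, as in Joly and Lugosi (2016), with the resilience idea of Steinhardt, Charikar and Valiant (2018).

For $i\ne*$, fix a $1/4$-net $\mathcal N_i$ of the unit sphere in $\mathbb R^{q_i}$ with at most $9^{q_i}$ points. Put $s=\sum_{i\ne*}q_i$. For unit vectors $w=(w_i)_{i\ne*}$, let $\mathcal T(w)\in\mathbb R^{q_*}$ be the contraction of a tensor $\mathcal T$ with them. Starting from $V=\{0\}\subseteq\mathbb R^{q_j}$, repeat the following $D$ times, each time with $\lfloor N/D\rfloor$ fresh tensors.

1. Project mode $j$ of the tensors onto $V^\perp$. For every $w\in\prod_{i\ne *}\mathcal N_i$, compute $\widehat t(w)$ from their contractions by (2.2), with $B=64s$.
2. Let $w^\circ$ maximize $\widehat t$. Find a symmetric matrix $\widehat G$ minimizing $\max_{u\in\mathcal N_j}|u^{\mathrm T}\widehat Gu-\widehat t(u,w^\circ_{-j})|$, where $u$ replaces $w_j^\circ$.
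3. Enlarge $V$ by an eigenvector for the largest eigenvalue of $\widehat G$.

Then $\widetilde P_j$ is the projection onto $V$. The purpose of this deflation is to avoid a condition number, as in Zhou and Chen (2025). Neither pilot uses $\omega$ or $\lambda$.

## 3. Minimax Rates

### 3.1. Upper and lower bounds

Throughout, $\delta\in(0,1)$ is arbitrary, and $C,c>0$ depend only on $m,d,\delta$. The estimators do not depend on $\delta$. Define

$$
\tau=\frac{n\lambda}{\omega},\qquad \bar r_k=\max_{0\le j\le m,\ j\ne k}r_j,\qquad
\epsilon_k=\sqrt{\frac{r_k}{\tau}}+\frac{\sqrt{r_k\bar r_k}}{\tau},
$$

and the two thresholds $\rho=\sqrt{r_{(1)}r_{(2)}}$ and $\bar\rho=\sqrt{r_0r_1\cdots r_m}$.

**Theorem 1.** *Suppose that either (i) the search pilot is used and $\tau\ge C\rho$, or (ii) the spectral pilot is used and $\tau\ge C\bar\rho$. Then*

$$
\sup_{\mathcal P_k}\mathbb P\big(\|\widehat P_k-P_k\|>C\epsilon_k\big)\le\delta .
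$$

Both the rate and the threshold in (i) are optimal.

**Theorem 2.** *Suppose $r_k>d_k$ and $\lambda\le\omega/(100d^2)$. There is $c>0$, depending only on $d$, such that every estimator $\widehat P$, randomized or not, satisfies*

$$
\sup_{\mathcal P_k}\mathbb P\big\{\|\widehat P-P_k\|\ge c\min(1,\epsilon_k)\big\}\ge\frac14 .
$$

*If $\tau\le c\rho$, the same holds with $\min(1,\epsilon_k)$ replaced by one.*

Several comments help to interpret these results. First, $\mathcal P_k$ is empty when $\lambda>\omega$, so the restriction on $\lambda$ concerns only a constant factor. Under the conditions of Theorem 2, uniformly consistent estimation over $\mathcal P_k$ is possible for every $k$ if and only if

$$
\max_{1\le j\le m}\big(r_j+\sqrt{r_0r_j}\big)=o(\tau).
$$

For fixed $\lambda,\omega,r_0$, this reads $\max_jr_j=o(n)$, and the minimax rate is then $\sqrt{r_k/n}$.

Second, the transition at $\rho$ can be abrupt. Take $m=3$, $r_0=1$, $\tau\asymp n$, $d_1=1$, $r_1=2$ and $r_3\asymp n^{3/2}$. If $r_2\asymp n^{1/3}$, the minimax rate for $\mathcal E_1$ is $n^{-1/4}$, although $\mathcal E_3$ is not estimable. If $r_2\asymp n^{2/3}$, then $\epsilon_1$ is unchanged, yet no estimator of $\mathcal E_1$ is uniformly consistent.

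Third, $\bar\rho\asymp\rho$ when at most two of $r_0,\ldots,r_m$ diverge. The polynomial-time estimator is therefore optimal throughout for matrix responses with bounded $r_0$, and for vector responses with any $r_0$. For $m=3$, $r_0=1$ and equal sides $r$, it requires $\tau\gtrsim r^{3/2}$. This is the boundary below which Zhang and Xia (2018) proved conditional computational hardness for Gaussian tensors.

Fourth, Proposition 2, with $m=4$ and $r^2\ll n\ll r^3$, shows that the moment conditions in Theorem 2 of LZL should be read as uniform in $n$. They then imply (2.1) with $r_0=1$ and bounded $\omega$. They also bound the total variance of $\mathcal Y$, and so exclude independent errors of unit variance in growing dimensions. Condition (2.1) permits such errors.

### 3.2. Eigenvector and dimension estimation

LZL also estimated the individual eigenvectors and $d_k$. For these targets, append to each $\mathcal W_i$ a mode of length one, and let it play the role of $*$. Compute search pilots $\widetilde P_1,\ldots,\widetilde P_m$. Over the pairs in the last group, average

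$$
\tfrac12\{\phi(X_{2i-1})-\phi(X_{2i})\}\circ\big\{(\mathcal Y_{2i-1}-\mathcal Y_{2i})\times_{(1)}\widetilde P_1\cdots\times_{(m)}\widetilde P_m\big\}
$$

to obtain $\check{\mathcal C}$. The matrix $\check M^{(k)}=\check{\mathcal C}_{(k)}\check{\mathcal C}_{(k)}^*$ involves $\phi$ only through distances. It uses the bound $d$ but not the ranks themselves.

**Theorem 3.** *Suppose (2.1) holds and $n\ge Cr_{(1)}$. With probability at least $1-\delta$,*

$$
\max_k\|\check M^{(k)}-M^{(k)}\|\le C\omega\sqrt{r_{(1)}/n}.
$$

*Suppose further that $\omega$ is bounded, $\lambda_{d_k}^{(k)}$ is bounded away from zero, and $r_{(1)}/n\to0$. Then the number of eigenvalues of $\check M^{(k)}$ above $(r_{(1)}/n)^{1/4}$ equals $d_k$ with probability tending to one. If $\lambda_j^{(k)}$ stays separated from the other eigenvalues, the $j$th eigenvector of $\check M^{(k)}$ is, up to sign, within $O_p(\sqrt{r_{(1)}/n})$ of $\gamma_j^{(k)}$.*

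In fixed dimensions, this gives the rate $n^{-1/2}$ under $\mathbb E(\|X\|\,\|\mathcal Y\|_F^2)<\infty$. Theorem 1 of LZL requires $\mathbb E(\|X\|^2\|\mathcal Y\|_F^2)<\infty$.

### 3.3. Strong signals

Since $v$ includes the signal, Definition 1 forces $\tau\le n$. Measuring the errors separately removes this restriction. Let $\sigma^2(x)=\|\operatorname{cov}\{\operatorname{vec}(\mathcal Y)\mid X=x\}\|$.

**Theorem 4.** *Set $r_0=1$, and let $\zeta\ge4$. Replace $\mathcal P_k$ by the class of laws with the given $d_k$, with $d_j\le d$ and $\lambda_{d_j}^{(j)}\ge\lambda$ for all $j$, and with*

$$
2\mathbb E\{\sigma^2(X)\|X-X'\|\}\le\omega,\qquad
\mathbb E\{\|g(X)-g(X')\|_F^2\|X-X'\|\}\le\zeta\lambda .
$$

*Then Theorem 1(ii) holds if, in addition, $n\ge C\zeta\log^3(2r_{(1)})$. Theorem 1(i) holds if, in addition, $n\ge C\zeta\{r_{(2)}+\log^3(2r_{(1)})\}$.*

For example, suppose $\lambda/\omega\asymp r_1\cdots r_m$ and $\zeta$ is bounded. A polylogarithmic sample size then suffices for the rate $(n\prod_{j\ne k}r_j)^{-1/2}$. Han et al. (2024) obtained this order for strong factors under Gaussian noise.

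## 4. Conclusion

For bounded ranks, the difficulty of estimating one mean dimension reduction subspace is governed by its own mode length and the two largest lengths, with the predictor counted as a mode. Heavy tails and dependence among the error entries do not change the order of the risk, since the lower bounds use Gaussian errors or bounded perturbations of their density.

The results have several limits. The transition is located only up to constants, and the dependence on $d$ is not optimized. The lower bound uses a least favorable design, so a particular design may be easier. When three or more lengths diverge, we have no polynomial-time method between $\rho$ and $\bar\rho$. Finally, the sample splitting is designed for the theory, and we have not studied numerical performance.

## Supplementary Material

### A.1. Proofs of the propositions

**Proof of Proposition 1.** In the definition of $M^{(k)}$, substitute $-\|X-X'\|=\langle\phi(X),\phi(X')\rangle-\|X\|-\|X'\|$. The last two terms contribute zero, by independence and centering. This gives the factorization. Expanding the product gives the stated mean.

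Given $X,X'$, the second moment of $\mathcal Y-\mathcal Y'$ is at most $2\{v(X)+v(X')\}I$. Symmetry in $X,X'$ yields the bound $\Gamma\otimes I$. Jensen's inequality in the direction $\mathcal C$ then gives $\|\mathcal C\|_F^2\le\|\Gamma\|$. ∎

**Proof of Proposition 2.** Let $Q=\prod_{1\le j\ne k}r_j$, and let $X$ be a uniform sign. Put $\mathcal Y_{(k)}=Xe_1e_1^{\mathrm T}+e_2\xi^{\mathrm T}$, with $\xi\sim\text{Normal}(0,I_Q-e_1e_1^{\mathrm T})$ independent of $X$. Then $v=1$, $\operatorname{trace}(\Gamma)=2$ and $M^{(k)}=e_1e_1^{\mathrm T}$.

Since $|X_i-X_j|=1-X_iX_j$, we have $\widehat M^{(k)}=FF^{\mathrm T}$, where $F=n^{-1}\sum_i(X_i-\bar X)(\mathcal Y_i)_{(k)}$. This matrix is diagonal. Its only possibly nonzero entries are $(1-\bar X^2)^2$ and $(1-\bar X^2)\chi^2_{Q-1}/n$, and the second tends to infinity in probability. ∎

### A.2. Supporting lemmas

**Lemma 1.** *Under (2.1), the following holds with probability at least $1-\delta$ over $\psi$. Given $\psi$, the $\mathcal W_i$ are i.i.d. with covariance at most $C\omega I$. Every matricization of their mean $\mathcal A$ has rank at most $D$. For $j\ge1$, $\mathcal A_{(j)}$ has column space $\mathcal E_j$, and $\mathcal A_{(j)}\mathcal A_{(j)}^{\mathrm T}\succeq cM^{(j)}$.*

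**Proof.** Let $(e_l)$ be an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\kappa_l$. Represent $\psi=\Psi\phi$, where $\Psi f=\sum_l\langle f,e_l\rangle z_l$ and the $z_l$ are independent $\text{Normal}(0,I/q_0)$ vectors. The series converges in $L^2$ and commutes with expectation over the data. Thus $\mathcal A=\mathcal C\times_{(0)}\Psi$.

As in Proposition 1, the conditional second moment of $\mathcal W_i$ is at most $\Gamma_\psi\otimes I$, where $\Gamma_\psi=\sum_l\kappa_lz_lz_l^{\mathrm T}$. For a standard Gaussian matrix $Z$, one has $\mathbb E\|AZB\|\le\|A\|\|B\|_F+\|A\|_F\|B\|$ (Halko, Martinsson and Tropp, 2011, Proposition 10.1). By monotone convergence,

$$
\mathbb E\|\Gamma_\psi\|^{1/2}\le\|\Gamma\|^{1/2}+\{\operatorname{trace}(\Gamma)/q_0\}^{1/2}\le2\sqrt\omega .
$$

Markov's inequality gives the covariance bound.

By Proposition 1, $\mathcal C_{(j)}$ has column space $\mathcal E_j$. The mode-0 fibers of $\mathcal C$ therefore span at most $\prod_jd_j\le D$ dimensions. On that span, $\Psi$ is a Gaussian matrix with $q_0\ge D$ rows. Its least singular value is almost surely positive for each $q_0$, and tends to one in probability as $q_0\to\infty$. It thus exceeds some $c$ with probability at least $1-\delta/2$, uniformly in $q_0$. The remaining claims follow. ∎

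**Lemma 2.** *Let $B_i=\Lambda R_i^{\mathrm T}+E_i\in\mathbb R^{q\times Q}$, $i\le N$, where the pairs $(R_i,E_i)$ are i.i.d. Suppose that:*

- *$\Lambda$ is fixed, has at most $h\le\min(D,q)$ columns, and has least singular value $\varsigma>0$;*
- *$R=\mathbb ER_1$ has orthonormal columns, and $\mathbb E\|R_1-R\|_F^2\le\zeta$;*
- *$\mathbb EE_1=0$ and $\operatorname{cov}\{\operatorname{vec}(E_1)\}\preceq\omega I$.*

*Put $a=\sqrt{\omega q/N}$ and $b=\omega\sqrt{qQ}/N$. If $N\ge C(1+\zeta)\log^3(2q)$, the output $\widehat P$ of halving with target $h$ satisfies, with probability at least $1-\delta$,*

$$
\|(I-\widehat P)\Lambda\|\le C\{a+\min(\sqrt b,\ b/\varsigma)\}.
$$

**Proof.** We have $L\le\lceil\log_2q\rceil$ and $\sum_l2N_l\le N$. For $1\le l\le L$, we also have $N_l\ge N/(8l^2)$ and $h_{l-1}\le q2^{2-l}$.

*Random quantities.* Consider stage $l$. Put $\Lambda_0=P^{[l-1]}\Lambda$, and let $U$ project onto its column space. For $\nu=1,2$, write $P^{[l-1]}\bar B_\nu=\Lambda_0\bar R_\nu^{\mathrm T}+\bar E_\nu$, where $\bar E_\nu$ is the projected average error. Put $\Xi=\bar E_1\bar E_2^{\mathrm T}$, and

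$$
\alpha_l=\tfrac32\big(\|\bar E_1\bar R_2\|_F+\|\bar E_2\bar R_1\|_F\big),\qquad
\beta_l=\frac{\|\Xi\|_F}{\sqrt{h_l+1-h}}+\|\Xi U\|_F .
$$

Condition on the earlier stages. The two batches are independent, so

$$
\mathbb E\|\bar E_1\bar R_2\|_F^2\le\frac{\omega h_{l-1}}{N_l}\Big(h+\frac{\zeta}{N_l}\Big),\qquad
\mathbb E(y^{\mathrm T}\Xi z)^2\le\frac{\omega}{N_l}\mathbb E\|\bar E_2^{\mathrm T}z\|^2\le\frac{\omega^2Q}{N_l^2}
$$

for unit vectors $y,z$. In suitable bases, $\Xi$ has at most $h_{l-1}^2$ nonzero entries, and $\Xi U$ has at most $hh_{l-1}$. Also $h_l+1-h\ge h_{l-1}/(2h)$. Hence $\mathbb E\alpha_l\le Cl2^{-l/2}a$ and $\mathbb E\beta_l\le Cl^22^{-l/2}b$.

Chebyshev's inequality bounds the probability that $\|\bar R_\nu-R\|>1/8$ for some batch by $C\zeta L^3/N$. With probability at least $1-\delta$, there is no such batch, and, by Markov's inequality,

$$
\sum_l\alpha_l\le Ca,\qquad \sum_l\beta_l\le Cb,\qquad \sum_l\sqrt{\beta_l}\le C\sqrt b. \tag{A.1}
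$$

We work on this event.

*Loss at one stage.* The matrix $J=\bar R_1^{\mathrm T}\bar R_2$ satisfies $\|J-I\|\le1/3$. Set $F_1=\bar E_1\bar R_2J^{-1}$ and $F_2=\bar E_2\bar R_1(J^{-1})^{\mathrm T}$, so that $\|F_1\|+\|F_2\|\le\alpha_l$. The matrix decomposed at this stage equals

$$
T=(\Lambda_0+F_1)J(\Lambda_0+F_2)^{\mathrm T}-F_1JF_2^{\mathrm T}+\Xi. \tag{A.2}
$$

Let $\Pi=P^{[l-1]}-P^{[l]}$. The first term of (A.2) has rank at most $h$, so Weyl's inequality gives

$$
\|\Pi T\|=\sigma_{h_l+1}(T)\le\frac{\|\Xi\|_F}{\sqrt{h_l+1-h}}+\frac{\alpha_l^2}{3}.
$$

Put $K=\Pi(\Lambda_0+F_1)J$ and $x_l=\|\Pi\Lambda\|$. Multiplying (A.2) by $\Pi$ on the left and $U$ on the right yields

$$
\|K\Lambda_0^{\mathrm T}\|\le\beta_l+\alpha_l^2+\alpha_l\|K\|. \tag{A.3}
$$

Moreover, $\|K\|\le\frac43(x_l+\alpha_l)$ and $x_l\le\frac32\|K\|+\alpha_l$. It follows that

$$
\tfrac23x_l^2\le\|\Pi\Lambda_0J\Lambda_0^{\mathrm T}\Pi\|\le\|K\Lambda_0^{\mathrm T}\|+\tfrac43\alpha_lx_l\le\beta_l+\tfrac73\alpha_l^2+\tfrac83\alpha_lx_l .
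$$

Thus $x_l\le C(\alpha_l+\sqrt{\beta_l})$. By (A.1),

$$
\max_l\|(I-P^{[l]})\Lambda\|\le\sum_lx_l\le C(a+\sqrt b). \tag{A.4}
$$

*The second bound.* Suppose $\varsigma\ge C_1(a+\sqrt b)$ for a large constant $C_1$. At every stage, the least singular value of $\Lambda_0$ is then at least $\varsigma/2$, and $\alpha_l\le\varsigma/4$. Now (A.3) gives $\|K\|\le4\beta_l/\varsigma+\alpha_l$, and so $\sum_lx_l\le C(a+b/\varsigma)$.

If instead $\varsigma<C_1(a+\sqrt b)$, then either $\sqrt b\le a$ or $\sqrt b\le2C_1b/\varsigma$. In both cases (A.4) gives the same bound. ∎

**Lemma 3.** *Compute $\widehat t$ by (2.2) from $N$ i.i.d. vectors with mean $\theta$ and covariance $\Sigma$, using blocks of size $\lfloor N/B\rfloor$, where $4\le B\le N$. Put $\Delta^2=(B\|\Sigma\|+\sqrt B\|\Sigma\|_F)/N$. For an absolute constant $C_0$ and every $y\ge2$,*

$$
\mathbb P\big(|\widehat t^{\,1/2}-\|\theta\||>C_0y\Delta\big)\le\min(1/y,\ 2e^{-B/16}).
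$$

**Proof.** Constants in this proof are absolute. The vectors $\xi_a=\bar Z_a-\theta$ have covariance $\Sigma_0\preceq2B\Sigma/N$. We first show that $\mathcal D_0=\mathcal D(\{1,\ldots,B\},\|\theta\|^2)$ satisfies

$$
\mathbb E\mathcal D_0\le\kappa:=CB^2(\|\theta\|\Delta+\Delta^2). \tag{A.5}
$$

The terms linear in $\xi$ contribute at most $2B\sum_a\mathbb E|\theta^{\mathrm T}\xi_a|\le2B^2\|\theta\|\|\Sigma_0\|^{1/2}$. For the quadratic terms, let $I$ be a uniformly random set of blocks. Then

$$
\sum_{a,b\in S',\,a\ne b}\xi_a^{\mathrm T}\xi_b=4\,\mathbb E_I\sum_{a\in S'\cap I}\ \sum_{b\in S'\setminus I}\xi_a^{\mathrm T}\xi_b .
$$

It therefore suffices, for fixed $I$, to bound $\mathbb E\sup_{w\in T_I}\sum_{a\in I}|\xi_a^{\mathrm T}w|$, where $T_I=\{\sum_{b\notin I}c_b\xi_b:|c_b|\le1\}$.

Let $\eta_a$ be independent signs. For a fixed bounded symmetric set $T$, and sums over any fixed set of blocks, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

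$$
\mathbb E\sup_{w\in T}\sum_a|\xi_a^{\mathrm T}w|\le B\sup_{w\in T}\|\Sigma_0^{1/2}w\|+4\,\mathbb E\sup_{w\in T}\sum_a\eta_a\xi_a^{\mathrm T}w. \tag{A.6}
$$

Apply this to $T_I$, conditionally on the blocks outside $I$. The last term has expectation at most

$$
4\sum_{b\notin I}\mathbb E\Big|\sum_{a\in I}\eta_a\xi_a^{\mathrm T}\xi_b\Big|\le4B^{3/2}\|\Sigma_0\|_F .
$$

For the first term, apply (A.6) again, now to an ellipsoid:

$$
\mathbb E\sup_{w\in T_I}\|\Sigma_0^{1/2}w\|=\mathbb E\sup_{\|u\|\le1}\sum_{b\notin I}|\xi_b^{\mathrm T}\Sigma_0^{1/2}u|\le B\|\Sigma_0\|+4\sqrt B\|\Sigma_0\|_F .
$$

These bounds prove (A.5).

The set $\mathcal G=\{\mathcal D_0\le y\kappa\}$ of configurations of block means has probability at least $1-1/y\ge1/2$. The Hamming distance $d_H$ to $\mathcal G$ satisfies $\mathbb P(\mathcal G)\mathbb P(d_H\ge z)\le e^{-z^2/B}$ (Talagrand, 1995, Proposition 2.1.1). Thus $d_H<B/4$, except with probability at most $\min(1/y,2e^{-B/16})$.

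In that case, some $S_0$ with $|S_0|\ge3B/4$ has $\mathcal D(S_0,\|\theta\|^2)\le y\kappa$. Hence also $\mathcal D(\widehat S,\widehat t\,)\le y\kappa$. Evaluate both criteria on $S_0\cap\widehat S$, which has at least $B/2$ elements. This gives $|\widehat t-\|\theta\|^2|\le Cy(\|\theta\|\Delta+\Delta^2)$. For $z=|\widehat t^{\,1/2}-\|\theta\||$, the left side is at least $z\max(z,\|\theta\|)$, so $z\le C_0y\Delta$. ∎

**Lemma 4.** *Apply the search pilot to $N\ge64Ds$ i.i.d. tensors. Suppose their mean $\mathcal A$ has all matricization ranks at most $D$, and their covariance is at most $\omega I+\Omega$ with $\Omega\succeq0$. With probability at least $1-\delta$,*

$$
\|(I-\widetilde P_j)\mathcal A_{(j)}\|\le C\Delta,\qquad
\Delta^2=\frac{\omega(s+\sqrt{sq_*})+s\operatorname{trace}(\Omega)}{N}.
$$

**Proof.** Fix a round and condition on the earlier ones. Let $\mathcal B$ be the mean of the projected tensors. Each contraction has a covariance $\Sigma$ with $\|\Sigma\|\le\omega+\operatorname{trace}(\Omega)$ and $\|\Sigma\|_F\le\omega\sqrt{q_*}+\operatorname{trace}(\Omega)$. By Lemma 3 and a union bound,

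$$
\max_{w\in\prod\mathcal N_i}\big|\widehat t(w)^{1/2}-\|\mathcal B(w)\|\big|\le C\Delta \tag{A.7}
$$

fails with probability at most $\min(9^s/y,2e^{-s})$. For a large $y$ depending only on $D,\delta$, this is at most $\delta/D$ for every $s$. Assume (A.7) in all rounds.

Let $\mathcal B^+$ be the projected mean after the round. We claim that

$$
\sigma_t(\mathcal B^+_{(j)})\le C\{\sigma_{t+1}(\mathcal B_{(j)})+\Delta\},\qquad t\ge1, \tag{A.8}
$$

where singular values beyond the size of a matrix are zero. Put $x=\|\mathcal B\|_F$. The claim is trivial if $t>q_j$ or $x\le C_1\Delta$, so assume otherwise, with $C_1$ large.

Expanding $\mathcal B$ in orthonormal bases of its mode spaces gives $\sup_w\|\mathcal B(w)\|\ge cx$. Passing to the nets retains at least a fraction $3/4$ per mode. By (A.7), $\|\mathcal B(w^\circ)\|\ge cx$.

Define the symmetric matrix $G$ by $u^{\mathrm T}Gu=\|\mathcal B(u,w^\circ_{-j})\|^2$. Then $\|G\|\ge cx^2$, and $G=\mathcal B_{(j)}\Pi\mathcal B_{(j)}^{\mathrm T}$ for a projection $\Pi$. By (A.7) and the definition of $\widehat G$,

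$$
\|\widehat G-G\|\le2\max_{u\in\mathcal N_j}|u^{\mathrm T}(\widehat G-G)u|\le C\Delta x .
$$

So the largest eigenvalue of $\widehat G$ is at least $cx^2$. Let $\widehat u$ be the chosen unit eigenvector, and let $U$ project onto the leading $t$ left singular vectors of $\mathcal B_{(j)}$. Since $\|(I-U)G\|\le x\sigma_{t+1}(\mathcal B_{(j)})$, the eigenvector equation gives

$$
\|(I-U)\widehat u\|\le C\{\sigma_{t+1}(\mathcal B_{(j)})+\Delta\}/x .
$$

Choose a unit vector $u$ in the range of $U$ with $\|uu^{\mathrm T}-\widehat u\widehat u^{\mathrm T}\|=\|(I-U)\widehat u\|$. The matrix $(I-uu^{\mathrm T})U\mathcal B_{(j)}$ has rank at most $t-1$. Its distance from $(I-\widehat u\widehat u^{\mathrm T})\mathcal B_{(j)}$ is at most the right side of (A.8). As $\mathcal B^+_{(j)}$ is a further projection of the latter matrix, (A.8) follows.

Initially $\sigma_{D+1}(\mathcal A_{(j)})=0$. Applying (A.8) in successive rounds, with $t=D,\ldots,1$, completes the proof. ∎

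### A.3. Proof of Theorem 1

Apply each lemma with $\delta/(m+3)$ in place of $\delta$, and condition on a field $\psi$ as in Lemma 1. By Proposition 1, $n\ge\tau\ge C\rho$. Since $\rho\ge\max(r_{(2)},\sqrt{r_{(1)}})$, the sample size conditions of Lemmas 2 and 4 hold.

For the search pilot, use Lemma 4 with $\Omega=0$, noting that $s\le Cr_{(2)}$ and $q_*\le Cr_{(1)}$. This gives

$$
\|(I-\widetilde P_j)\mathcal A_{(j)}\|^2\le C\omega\rho/n=C\lambda\rho/\tau .
$$

For the spectral pilot, factor $\mathcal A_{(j)}=\Lambda R^{\mathrm T}$ by its singular value decomposition, and use Lemma 2 with $R_i=R$ and $\zeta=0$. Because $j\ne*$, we have $q_j\le C\bar\rho$, so the same bound holds with $\bar\rho$ in place of $\rho$.

Let $\widetilde{\mathcal A}$ be $\mathcal A$ multiplied by all the pilot projections. Then

$$
\|\mathcal A-\widetilde{\mathcal A}\|_F\le\sqrt D\sum_{j\notin\{k,*\}}\|(I-\widetilde P_j)\mathcal A_{(j)}\| .
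$$

When the constant in the condition on $\tau$ is large, Lemma 1 and Weyl's inequality give $\sigma_{d_k}(\widetilde{\mathcal A}_{(k)})\ge c\sqrt\lambda$. The column space of $\widetilde{\mathcal A}_{(k)}$ lies in $\mathcal E_k$, and hence equals it.

Given the pilots, the matrices in Step 3 are i.i.d., have $Q\le C\bar r_k$ columns, and have covariance at most $C\omega I$. Their mean is $\Lambda R^{\mathrm T}$, with $\operatorname{span}(\Lambda)=\mathcal E_k$ and $\varsigma\ge c\sqrt\lambda$. The projections $\widehat P_k$ and $P_k$ have equal rank, so Lemma 2 yields

$$
\|\widehat P_k-P_k\|\le\frac{\|(I-\widehat P_k)\Lambda\|}{\varsigma}
\le C\Big(\sqrt{\frac{\omega r_k}{n\lambda}}+\frac{\omega\sqrt{r_k\bar r_k}}{n\lambda}\Big)=C\epsilon_k. \qquad ∎
$$

### A.4. Proof of Theorem 2

Constants in this proof depend only on $d$.

*The submodels.* Let $X$ be uniform on $p=2r_0d_k$ points of $\mathbb R^p$ at mutual distance $p$. Label them $(l,a,\iota)$, with $l\le d_k$, $a\le r_0$ and $\iota=\pm1$. Fix unit rank-one tensors $\mathcal T_2,\ldots,\mathcal T_{d_k}$ with orthonormal mode-$k$ factors. Let $F$ be the orthogonal complement of those factors, so that $\dim F=r_k-d_k+1\ge2$.

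The parameters are $\xi\in\{\pm1\}^{r_0}$ and $\mathcal T=u_1\circ\cdots\circ u_m$, where the $u_j$ are unit vectors and $u:=u_k\in F$. Put $\theta^2=d_k\lambda$, $\sigma^2=\omega/(8d)$ and $\eta=\theta^2/\sigma^2$. Then $n\eta\asymp\tau$ and $\eta\le0.08$. Set

$$
g(1,a,\iota)=\iota\theta\xi_a\mathcal T,\qquad g(l,a,\iota)=\iota\theta\mathcal T_l\quad(l\ge2).
$$

In Model G, $\mathcal Y-g(X)$ has independent $\text{Normal}(0,\sigma^2)$ entries. Model S differs only when $l=1$, where $\mathcal Y/\sigma$ has density

$$
\varphi(z)\{1+\iota\xi_a\vartheta\sin\langle\mathcal T,z\rangle\},\qquad \vartheta=\sqrt{e\eta}\le1/2 .
$$

Here $\varphi$ is the standard Gaussian density. Writing $\mathbb E_0$ for expectation under $\varphi$, we have

$$
\mathbb E_0(Z\sin\langle\mathcal T,Z\rangle)=e^{-1/2}\mathcal T,\qquad
\mathbb E_0(\sin\langle\mathcal T,Z\rangle\sin\langle\mathcal T',Z\rangle)=e^{-1}\sinh\langle\mathcal T,\mathcal T'\rangle. \tag{A.9}
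$$

Thus Model S also has regression function $g$. Its perturbation is odd, and so leaves the second moments of $\varphi$ unchanged.

In both models, $\mu=0$ and $v\le2\sigma^2$. Up to translation and isometry, the features of the design points are $\sqrt p$ times the coordinate vectors. Hence $\|\Gamma\|\le4\sigma^2\le\omega$ and $\operatorname{trace}(\Gamma)\le4\sigma^2p\le r_0\omega$. Also $M^{(k)}=\mathbb E\{g(X)_{(k)}g(X)_{(k)}^{\mathrm T}\}=\lambda P_k$, and every $d_j\le d_k$. All these laws belong to $\mathcal P_k$.

Observations with $l\ge2$ carry no information about the parameters. We may therefore grant the estimator $n$ observations with $l=1$, reduced to the pairs $(a,\iota\mathcal Y/\sigma)$. To *randomize mode $j$* will mean to draw $u_j$ uniformly from $\{\pm r_j^{-1/2}\}^{r_j}$, where $u_0=\xi/\sqrt{r_0}$. Other nuisance factors stay fixed, with $\xi_a\equiv1$ if mode 0 is not randomized. Let $\mathbb Q_u$ be the resulting law of the sample.

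*Reduction to a divergence bound.* Suppose that

$$
\mathrm{KL}(\mathbb Q_u,\mathbb Q_{u'})\le\mathcal I\|u-u'\|^2\quad\text{for all unit }u,u'\in F. \tag{A.10}
$$

Put $f=r_k-d_k\ge r_k/(d+1)$. Take a $1/4$-separated set of at least $4^f$ points $w$ in the unit ball of $\mathbb R^f$. For $t\le1/2$, let $u_w=(\sqrt{1-t^2\|w\|^2},tw)\in F$. These vectors are within $3t$ of one another, and the associated projections are at least $t/6$ apart. By Fano's inequality, for some parameter the error is at least $t/12$ with probability at least

$$
1-\frac{9\mathcal It^2+\log2}{f\log4}.
$$

This is at least $1/4$ for $t=c\min(1,\sqrt{r_k/\mathcal I})$.

Model G without randomization satisfies (A.10) with $\mathcal I=n\eta/2$. This gives the first term of $\epsilon_k$. That term dominates $\sqrt{r_kr_j}/\tau$, up to a constant, when $r_j<n\eta$. For the first assertion, it remains to prove (A.10) with $\mathcal I=C(n\eta)^2/r_j$ whenever $j\ne k$ and $r_j\ge n\eta$.

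*A long response mode.* For $j\ge1$, randomize mode $j$ in Model G. By sufficiency, the data reduce to $r_j$ independent vectors from the equal mixture of $\text{Normal}(\pm bu,I)$, where $b^2=n\eta/r_j\le1$. Each has likelihood ratio $L_u(z)=e^{-b^2/2}\cosh(bu^{\mathrm T}z)\ge e^{-1/2}$ with respect to $\varphi$. Its Kullback–Leibler divergence is at most

$$
\mathbb E_0\frac{(L_u-L_{u'})^2}{L_{u'}}\le2e^{1/2}\{\cosh(b^2)-\cosh(b^2u^{\mathrm T}u')\}\le Cb^4\|u-u'\|^2 .
$$

Summing over the $r_j$ vectors gives the required $\mathcal I$.

*A long predictor mode.* For $j=0$, randomize mode 0 in Model S. Given the labels $a$, the $r_0$ cells are independent. A cell with $\nu$ observations has likelihood ratio

$$
L_u=\frac12\sum_{\pm}\prod_{i=1}^\nu(1\pm\vartheta\sin\langle\mathcal T,z_i\rangle)\ge(1-\vartheta^2)^{\nu/2}.
$$

By (A.9), $\mathbb E_0(L_uL_{u'})=H\{\eta\sinh(u^{\mathrm T}u')\}$, where $H(y)=\{(1+y)^\nu+(1-y)^\nu\}/2$. Since $H'(0)=0$, we have $|H'(y)|\le2\eta\nu(\nu-1)e^{2\eta\nu}$ for $|y|\le2\eta$. As above, the divergence for the cell is at most

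$$
C\eta^2\nu(\nu-1)z^\nu\|u-u'\|^2,\qquad z=e^{C\eta}.
$$

Now $\nu\sim\text{Binomial}(n,1/r_0)$ and $n\eta\le r_0$, so

$$
\mathbb E\{\nu(\nu-1)z^\nu\}=\frac{n(n-1)z^2}{r_0^2}\Big(1+\frac{z-1}{r_0}\Big)^{n-2}\le\frac{Cn^2}{r_0^2}.
$$

Summing over the cells gives the required $\mathcal I$, and proves the first assertion.

*Below the threshold.* Let $\rho^2=r_ir_j$ with $i\ne j$, and suppose $\tau\le c\rho$. If $k\in\{i,j\}$, then $\epsilon_k\ge1$, and the first assertion applies. Otherwise, randomize both modes in Model S. We use the second moment method, as Montanari, Reichman and Zeitouni (2015) did for spiked tensors.

Let $\mathbb Q_0$ be the law with $\vartheta=0$. For two independent draws of the nuisance factors, put $\varrho_l=u_l^{\mathrm T}u_l'$, which equals one for $l\notin\{i,j\}$. The variable $S=\varrho_0\sinh(\varrho_1\cdots\varrho_m)$ is symmetric, and $|S|\le2|\varrho_i\varrho_j|$. For $l\in\{i,j\}$, we have $\mathbb Ee^{y\varrho_l}\le e^{y^2/(2r_l)}$. By (A.9),

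$$
1+\chi^2(\mathbb Q_u,\mathbb Q_0)=\mathbb E(1+\eta S)^n
\le\mathbb E\cosh(2n\eta\varrho_i\varrho_j)
\le\mathbb E\exp\Big(\frac{2n^2\eta^2\varrho_j^2}{r_i}\Big)
\le\Big(1-\frac{4n^2\eta^2}{r_ir_j}\Big)^{-1/2}.
$$

For small $c$, every $\mathbb Q_u$ is thus within $1/4$ of $\mathbb Q_0$ in total variation. Two orthogonal choices of $u$ give laws within $1/2$ of each other, and projections at distance one. Under one of them, the error is at least $1/2$ with probability at least $1/4$. ∎

### A.5. Proof of Theorem 3

Here $q_*=1$ and $s\le Cr_{(1)}$. With probability at least $1-\delta/2$, Lemmas 1 and 4 give, for every $j\ge1$,

$$
\|(I-\widetilde P_j)\mathcal C_{(j)}\|\le C\|(I-\widetilde P_j)\mathcal A_{(j)}\|\le C\sqrt{\omega r_{(1)}/n}.
$$

Given the pilots, the bias of $\check{\mathcal C}$ therefore has Frobenius norm at most $C\sqrt{\omega r_{(1)}/n}$. By Proposition 1, its total variance is at most $D^m\operatorname{trace}(\Gamma)/N\le C\omega r_0/n$. Hence $\|\check{\mathcal C}-\mathcal C\|_F\le C\sqrt{\omega r_{(1)}/n}$ with probability at least $1-\delta$.

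The matrix bound follows from $\|\mathcal C\|_F\le\sqrt\omega$ and

$$
\|\check M^{(k)}-M^{(k)}\|\le\|\check{\mathcal C}-\mathcal C\|_F\big(2\|\mathcal C\|_F+\|\check{\mathcal C}-\mathcal C\|_F\big).
$$

Weyl's inequality and the Davis–Kahan theorem give the remaining statements. ∎

### A.6. Proof of Theorem 4

Write $\mathcal W_i=\mathcal S_i+\mathcal Z_i$, where $\mathcal S_i$ is formed with $g(X)$ in place of $\mathcal Y$. Given $\psi$, these terms have means $\mathcal A$ and zero. The proof of Lemma 1, applied to the errors, bounds the covariance of $\mathcal Z_i$ by $C\omega I$. Its conclusions about $\mathcal A$ used only the rank bounds, and remain valid.

Unconditionally, $\mathbb E\|\mathcal S_i\|_F^2\le\zeta\lambda/2$. By Markov's inequality, we may also assume $\mathbb E(\|\mathcal S_i\|_F^2\mid\psi)\le C\zeta\lambda$.

For the search pilot, Lemma 4 applies with $\Omega$ equal to twice the covariance of $\mathcal S_i$. The squared pilot error is at most $C\lambda(\rho/\tau+\zeta r_{(2)}/n)$, which is a sufficiently small multiple of $\lambda$.

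For the spectral pilot, $\widetilde P_0=I$, because $q_0=D$. For $j\ge1$, write $\mathcal A_{(j)}=\Lambda R^{\mathrm T}$ as before. The columns of $(\mathcal S_i)_{(j)}$ lie in $\mathcal E_j$, so $(\mathcal S_i)_{(j)}=\Lambda R_i^{\mathrm T}$ with $R_i^{\mathrm T}=(\Lambda^{\mathrm T}\Lambda)^{-1}\Lambda^{\mathrm T}(\mathcal S_i)_{(j)}$. Then $\mathbb ER_i=R$. Since $\varsigma\ge c\sqrt\lambda$, we also have $\mathbb E\|R_i-R\|_F^2\le C\zeta$. Lemma 2 gives the same pilot bound as in Section A.3.

With either pilot, the mean in Step 3 again has $\varsigma\ge c\sqrt\lambda$. The same representation applies to the compressed $\mathcal S_i$, and Lemma 2 gives $\|\widehat P_k-P_k\|\le C\epsilon_k$. ∎
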